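# A complexity dichotomy for the global optimization of Lipschitz differential inclusions of parabolic type

Claude

*Autonomous unpublished manuscript*

**Abstract** A Lipschitz, efficiently computable multivalued mapping with nonempty compact convex values prescribes the velocities and running costs of a parabolic inclusion. We consider all problems obtained from it by choosing a rectangular cylinder and adding a source, a bounded control, a linear cost and, for systems, a skew-symmetric linear term. Suppose that the Hamiltonian is convex in the state, or that the state is scalar and the Hamiltonian is concave in it. Then a linear program approximates the global minimum in time polynomial in the unary size of the data and the inverse accuracy. For every other mapping this task is NP-hard, already in one space dimension. Unless NP = coNP, the other mappings admit no complete system of efficiently verifiable lower bounds.

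**AMS Subject Classifications:** Primary: 49K20, 35R70, 90C26. Secondary: 49N15, 68Q17

**Keywords** Parabolic inclusion · Hamiltonian · Sufficient conditions · Duality · Global optimization · NP-hardness

## 1 Introduction

A sufficient condition for global optimality supplies a lower bound for the cost of all admissible solutions. For differential inclusions of parabolic type, Mahmudov [1] obtained such conditions from a conjugate inclusion and constructed a dual problem in the convex case. His nonconvex conditions, like those of Arrow type [2], require global affine minorants in the state variable. This leaves a basic question. For which multivalued mappings can the global minimum always be certified, by any efficiently verifiable method?

For ordinary differential inclusions an exact dual exists without convexity [3]. For partial differential equations, relaxations by occupation measures are exact for scalar first-order problems convex in the gradient [4], for convex problems [5], and for uncontrolled reaction–diffusion equations [6]. Their exactness for general control problems is described as open in [7]. Lower bounds for bilinear problems are constructed in [8]. For finite-valued constraint satisfaction, every problem class is either solved by a linear relaxation or NP-hard [9]. We know of no published classification of this kind for parabolic control.

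Theorem 2.1 gives such a classification for the heat operator and Lipschitz mappings with compact convex values, without state constraints. The mapping is fixed, and the cylinder and the linear data vary. No smoothness is assumed. The proof has two parts.

In the first part (Sect. 3) we show that one linear program solves the problem when the Hamiltonian is convex in the state, and also when it is concave in a scalar state. The second class contains bilinear control problems and the minimization of concave costs. We round the solution of the program by quantiles, as in [10,11]. Quantiles alone fail for functionals containing the Laplacian [12]. We follow them with one backward and one forward sweep, which is the improvement step of Krotov [13].

In the second part (Sect. 4) we prove NP-hardness for every remaining mapping. Rapid oscillations, or dither [14], extract quadratic forms from the nonsmooth Hamiltonian. These forms bind groups of twelve heat sources into binary variables whose interactions we can prescribe. Chains of such variables, as in [15], then encode an arbitrary graph.

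We conclude with the consequence for duality and with an example. For the bilinear heat equation, minimizing a concave cost is tractable, whereas minimizing a convex, non-affine cost is NP-hard.

## 2 Necessary facts and problem statement

Fix integers $n,d\ge1$. We write $z=(t,\tau)\in\mathbb R\times\mathbb R^d$ and $P=\partial_t-\Delta_\tau$. The heat kernel is $\Gamma(t,\tau)=(4\pi t)^{-d/2}e^{-|\tau|^2/4t}$ for $t>0$, and $\Gamma=0$ for $t\le0$.

Let $F$ assign to each $y\in\mathbb R^n$ a nonempty compact convex set $F(y)\subset\mathbb R^n\times\mathbb R$ of velocities $v$ and running costs $c$. Put

$$W(y,p,p_0)=\min\{\langle p,v\rangle+p_0c:(v,c)\in F(y)\},\qquad H(y,p)=W(y,p,1).$$

We assume throughout that:

* $F$ is globally Lipschitz in the Hausdorff metric;
* $W$ can be computed within $1/N$, in time polynomial in $N$, at rational arguments whose numerators and denominators are bounded by $N$.

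The inclusion $Px\in a(x)$ with integrand $g(x)$, considered in [1] up to the sign of $a$, corresponds to $F(y)=a(y)\times\{g(y)\}$. Constants $C$ and degrees of polynomials depend only on $F,n,d$.

We study the problems

$$I=\int_Q\big(c+\langle q,x\rangle\big)\,dz\to\inf,\qquad Q=(0,T)\times(0,L)^d,\tag{1}$$

$$Px=Ax+v+b+uw,\qquad (v,c)\in F(x),\qquad |u|\le1,\tag{2}$$

$$x=0\quad\text{on the lower base and the lateral surface of }Q.\tag{3}$$

An *instance* consists of rational $T,L\in(0,1]$, a rational skew-symmetric matrix $A$, and functions $b,w,q:Q\to\mathbb Q^n$ that are constant on the cells of a uniform grid. Thus $A=0$ if $n=1$. The instance has *size at most $N$* if $N$ bounds the number of grid intervals on each axis and all numerators and denominators.

A *process* is a triple $(u,v,c)$ of bounded measurable functions with $|u|\le1$. Its state $x$ is the continuous mild solution of the equation in (2) with the conditions (3). Its *defect* is $\operatorname{ess\,sup}\operatorname{dist}((v,c),F(x))$. Processes of defect zero are *admissible*, and $\operatorname{Val}$ is the infimum of their costs.

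Let $\operatorname{OPT}(F)$ be the following task: given $N$ in unary and an instance of size at most $N$, compute $\operatorname{Val}$ within $1/N$.

**Theorem 2.1** *Under the assumptions above, $\operatorname{OPT}(F)$ is solvable in polynomial time in each of the following cases:*

(a) *$H(\cdot,p)$ is convex for every $p$;*

(b) *$n=1$ and $H(\cdot,p)$ is concave for every $p$.*

*In all other cases $\operatorname{OPT}(F)$ is NP-hard.*

For $F=a\times\{g\}$, condition (a) says that $g$ and the graph of $a$ are convex. If $a=[f_-,f_+]$, condition (b) says that $g$ and $f_-$ are concave and $f_+$ is convex. To see this, take $p=0$ and let $|p|\to\infty$.

We need a form of Filippov's estimate [16].

**Lemma 2.1** *Let $b,w,q$ be measurable and bounded by $CN$. Every admissible process satisfies $|x|,|v|,|c|\le CN$. A process of defect $\delta$ can be made admissible, with $u$ unchanged, by changing $x,v,c$ uniformly by at most $C\delta$. In particular, its cost is at least $\operatorname{Val}-CN\delta$.*

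*Proof* Since $e^{tA}$ is orthogonal, the solution of $(P-A)x=f$ with (3) satisfies $\|x(t)\|_\infty\le\int_0^t\|f(t')\|_\infty dt'$. Gronwall's inequality gives the first assertion.

For the second, replace $(v,c)$ by its nearest point in $F(x)$, recompute $x$, and repeat. The successive corrections at time $t$ are bounded by $\delta(Ct)^m/m!$, $m=0,1,\dots$. Hence the iterates converge uniformly to the required process. □

It follows that changing $b,w,q$ uniformly by $\delta\le1$ changes $\operatorname{Val}$ by at most $CN\delta$.

Fix an even, piecewise polynomial probability density $\omega\in C^2(\mathbb R^n)$ with rational coefficients, supported in $[-1,1]^n$. Put

$$H^\alpha(y,p)=\int H(y+\alpha y',p)\,\omega(y')\,dy'.$$

For bounded $p$, the Lipschitz property gives

$$|D_y^2H^\alpha|\le C/\alpha,\qquad |D_y^3H^\alpha|\le C/\alpha^2.\tag{4}$$

We also use three published results.

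* Rational linear programs are solvable in polynomial time [17].
* Deciding whether a graph has a cut with at least a given number of edges is NP-complete [18].
* The rearrangement inequality [19]: suppose $h(y',p)-h(y,p)$ is nondecreasing in $p$ whenever $y'>y$. Among all couplings of two finitely supported laws on $\mathbb R$, the expectation of $h$ is smallest for the oppositely ordered coupling.

## 3 A linear program for convex and concave Hamiltonians

Fix an instance of size at most $N$ and a rational $\varepsilon\in(0,1)$. Put $\lambda=\lceil C_1N/\varepsilon\rceil$ and $\theta=1/\lceil C_2\lambda^3/\varepsilon\rceil$, where $C_1,C_2$ are sufficiently large. In this section "polynomial" refers to $N$ and $1/\varepsilon$.

Let $\mathcal Gf$ solve $(P-A+\lambda)x=f$ with (3). It is the convolution of the odd periodic extension of $f$ with the kernel $e^{t(A-\lambda)}\Gamma\,1_{t<1}$. A translation of length $h$ changes this kernel by at most $C\lambda h^{1/2}$ in $L^1$.

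Refine the grid into $M$ equal cells of diameter at most $h$. Then the oscillation of $\mathcal Gf$ on a cell is at most $C\lambda h^{1/2}\|f\|_\infty$. The same bound holds for the change in $\mathcal Gf$ when $f$ is replaced by its cell means $f_i$.

Evaluate the response to the indicator of cell $i$ at a point of the lower base of cell $j$, by quadrature. With $1/h$ polynomial, we obtain in polynomial time rational matrices $G_{ji}$, with a common polynomial denominator, such that

$$\Big|\mathcal Gf(z)-\sum_iG_{ji}f_i\Big|\le\theta\|f\|_\infty\qquad\text{for }z\text{ in cell }j.\tag{5}$$

Here $G_{ji}=0$ unless cell $i$ lies in an earlier time layer than cell $j$. If $n=1$, we take $G_{ji}\ge0$.

With $b_j,w_j,q_j$ denoting the data on cell $j$, put

$$F_j(y)=\{(v+b_j+uw_j+\lambda y,\ c+\langle q_j,y\rangle):(v,c)\in F(y),\ |u|\le1\}.$$

A *discrete process* is a family $(y_j,f_j,c_j)$ with $y_j=\sum_iG_{ji}f_i$. Its cost is $(|Q|/M)\sum_jc_j$, and its defect is $\max_j\operatorname{dist}((f_j,c_j),F_j(y_j))$.

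**Lemma 3.1** (i) *There is a discrete process of defect at most $\varepsilon$ and cost at most $\operatorname{Val}+\varepsilon$ such that*

$$|y_j|\le C_0N,\qquad |f_j|,|c_j|\le C_0\lambda N,\qquad (f_j,c_j)\in\theta\mathbb Z^{n+1}.\tag{6}$$

*The constant $C_0$ does not depend on $C_1,C_2$.*

(ii) *Every discrete process of defect $\delta$ has cost at least $\operatorname{Val}-CN(\delta+\varepsilon)$.*

*Proof* (i) Take an admissible process of cost at most $\operatorname{Val}+\varepsilon/2$. Let $(f_j,c_j)$ be the cell means of

$$(v+b+uw+\lambda x,\ c+\langle q,x\rangle),$$

rounded to $\theta\mathbb Z^{n+1}$. By (5) and Lemma 2.1, $|x-y_j|\le C\theta\lambda N$ on cell $j$. This gives (6). The mapping $F_j$ has convex values and Lipschitz constant $C\lambda$, so the defect is at most $C\theta\lambda^2N\le\varepsilon$. Rounding changes the cost by at most $\theta$.

(ii) Let $f$ be the step function with values $f_j$, and let $x=\mathcal Gf$. On cell $j$, take $u$ from the point of $F_j(y_j)$ nearest to $(f_j,c_j)$, and put

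$$v=f-b-uw-\lambda x,\qquad c=c_j-\langle q,x\rangle.$$

This process has state $x$ and the same cost as the discrete one. By (5), its defect is at most $\delta+C\lambda\theta\|f\|_\infty$. Lemma 2.1 gives

$$\|f\|_\infty\le C\lambda\big(N+\delta+\lambda\theta\|f\|_\infty\big),$$

whence $\|f\|_\infty\le C\lambda(N+\delta)$. The defect is therefore at most $2\delta+\varepsilon$, and Lemma 2.1 applies again. □

Under (6), the triples $(y_j,f_j,c_j)$ range over a lattice set of polynomial cardinality. By computing distances approximately from $W$, select a subset $S_j$ of this set. We require that it contain every triple with $\operatorname{dist}((f,c),F_j(y))\le\varepsilon$, and only triples for which this distance is at most $2\varepsilon$.

The unknowns of our program are:

* a probability distribution $\pi_j$ on $S_j$, for each $j$;
* a coupling $\pi_{ji}$ of the $y$-marginal of $\pi_j$ with the $f$-marginal of $\pi_i$, for each cell $i$ earlier than $j$.

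The program is

$$\frac{|Q|}M\sum_jE_{\pi_j}c\to\min,\qquad \sum_iG_{ji}E_{\pi_{ji}}[f\mid y]=y\quad\text{almost surely, for all }j.\tag{7}$$

After multiplication by the probability of $y$, the constraints are linear. Thus (7) is a linear program of polynomial size.

**Theorem 3.1** *In cases* (a) *and* (b) *the value of* (7) *differs from $\operatorname{Val}$ by at most $CN\varepsilon$. Consequently, $\operatorname{OPT}(F)$ is solvable in polynomial time in these cases.*

*Proof* Point masses at the process of Lemma 3.1(i) show that the value is at most $\operatorname{Val}+\varepsilon$. Take any feasible point of (7). By Lemma 3.1(ii), it suffices to find a discrete process of defect at most $C\varepsilon$ and no greater cost.

*Case* (a). Let $W_j$ be defined from $F_j$ as $W$ is from $F$. The distance from $(f,c)$ to $F_j(y)+\{0\}\times[0,\infty)$ equals

$$\max\{W_j(y,p,p_0)-\langle p,f\rangle-p_0c:\ |(p,p_0)|\le1,\ p_0\ge0\}.$$

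By (a), this is convex in $(y,f,c)$, so it is at most $2\varepsilon$ at the barycentre of $\pi_j$. By (7), the barycentres form a discrete process. Lowering their last coordinates if necessary, we obtain defect at most $2\varepsilon$.

*Case* (b). In the definition of $F_j$, replace $F(y)$ by

$$\int F(y+\varepsilon y')\,\omega(y')\,dy'+[-C\varepsilon,C\varepsilon]^2.$$

For suitable $C$, the resulting set $\hat F_j(y)$ contains the $2\varepsilon$-neighbourhood of $F_j(y)$ and lies within $O(\varepsilon)$ of $F_j(y)$. Its Hamiltonian is

$$H_j(y,p)=H^\varepsilon(y,p)+pb_j-|pw_j|+(\lambda p+q_j)y-C\varepsilon(1+|p|).$$

This function is concave and differentiable in $y$. For $|y|\le C_0N$, the function

$$\partial_yH^\varepsilon(y,p)=-\varepsilon^{-1}\int H(y+\varepsilon y',p)\,\omega'(y')\,dy'$$

is Lipschitz in $p$ with constant $CN/\varepsilon\le\lambda$. Hence, on this range of $y$,

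$$\partial_yH_j(y,p)\ \text{ is nonincreasing in }y\text{ and nondecreasing in }p.\tag{8}$$

Let $Y_j(s)$ and $V_j(s)$, $0<s<1$, be the nondecreasing quantile functions of $y$ and $f$ under $\pi_j$. For each $s$, solve the discrete conjugate system backward in time:

$$p_i(s)=\sum_jG_{ji}r_j(s),\qquad r_i(s)=\partial_yH_i(Y_i(s),p_i(s)).\tag{9}$$

By (8), the inequality $G_{ji}\ge0$ and induction, all $p_i$ and $r_i$ are nonincreasing step functions of $s$.

Next proceed forward in time. Put $\hat y_j=\sum_iG_{ji}\hat f_i$, and let $(\hat f_j,\hat c_j)$ minimize $c+p_jf$ over $\hat F_j(\hat y_j)$. For each $s$ this gives a discrete process of defect at most $C\varepsilon$. Concavity yields

$$\hat c_j+p_j\hat f_j=H_j(\hat y_j,p_j)\le H_j(Y_j,p_j)+r_j(\hat y_j-Y_j).$$

By (9), $\sum_jp_j\hat f_j=\sum_jr_j\hat y_j$. Therefore

$$\sum_j\hat c_j\le\sum_j\big[H_j(Y_j,p_j)-r_jY_j\big].\tag{10}$$

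We estimate the mean of the right side by two rearrangements. First, let $S$ be uniform on $(0,1)$, put $y=Y_j(S)$, and draw $f_i$ from $\pi_{ji}(\cdot\mid y)$. Then (7) and the rearrangement inequality give

$$\int_0^1r_jY_j\,ds=\sum_iG_{ji}E[r_j(S)f_i]\ge\sum_iG_{ji}\int_0^1r_jV_i\,ds.$$

Summing over $j$, we get

$$\sum_j\int_0^1r_jY_j\,ds\ge\sum_j\int_0^1p_jV_j\,ds.\tag{11}$$

Second, realize $(y,f,c)$ with law $\pi_j$ together with a uniform variable $S$ such that $f=V_j(S)$. Since $(f,c)\in\hat F_j(y)$, we have $c\ge H_j(y,p_j(S))-p_j(S)f$. By (8) and the rearrangement inequality,

$$E_{\pi_j}c\ge\int_0^1\big[H_j(Y_j,p_j)-p_jV_j\big]ds.\tag{12}$$

Relations (10)–(12) show that $\sum_j\hat c_j(s)\le\sum_jE_{\pi_j}c$ for some $s$, as required.

The last assertion follows by taking $\varepsilon$ of order $N^{-2}$. □

*Remark 3.1* Every feasible point of the dual of (7) certifies a lower bound for $\operatorname{Val}+\varepsilon$. The multiplier of the equation in (7) is a function of the state value $y$, whereas the conjugate variable in [1] depends only on $z$. A different dual is indeed needed in case (b). If $g$ is concave and not affine, then $g^*\equiv+\infty$, and the dual functional of [1] is identically $-\infty$.

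## 4 Hardness and the limits of duality

Let $\nu$ be the number of vertices of the graph to be encoded. A quantity is *moderate* if it is bounded by a fixed power of $\nu$. We choose finitely many parameters in succession, each a sufficiently large power of $\nu$ or the reciprocal of one. The notation $O^*(\cdot)$ allows a moderate factor that depends only on earlier choices. All real constants in the construction can be computed by quadrature, within any fixed power of $1/\nu$, in polynomial time.

For a symmetric bilinear form $B$ we write $B[e]=B(e,e)$. Let $J$ be zero or the generator of rotations in a coordinate plane of $\mathbb R^n$. For rational $y$, $p$ and $\alpha>0$, we call the form

$$B[e]=\frac1{2\pi}\int_0^{2\pi}D_y^2H^\alpha(y,p)\big[\exp(tJ)e\big]\,dt\tag{13}$$

*attainable*. Fix $J$ and two attainable forms $B,B'$. An *impulse problem* is the minimization of

$$\Phi(\sigma)=\sum_mB_m\Big[\sum_k\sigma_kw_k\Gamma(z'_m-z_k)\Big],\qquad|\sigma_k|\le1.\tag{14}$$

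Here $w_k\in\mathbb R^n$, and each $B_m$ equals $\theta_mB$ or $\theta_mB'$ with $\theta_m\ge0$. We call $z_k$ the sources and $z'_m$ the observation points. We assume that the number of these points, their coordinates, the reciprocals of their mutual distances, $|w_k|$ and $\theta_m$ are moderate.

**Lemma 4.1** *The computation of $\min\Phi$ within any fixed power of $1/\nu$ reduces in polynomial time to $\operatorname{OPT}(F)$. The approximation obtained is an increasing affine function of the value of a single instance.*

*Proof* After scaling $\Phi$ and slightly perturbing its data, we may assume that $\theta_m\le1$, and that the $\theta_m$ and the points are rational with a common moderate denominator.

*Step 1: boxes.* Choose a small $\beta$ and then a large $\Omega$, and put $A=\Omega J$. Form the disjoint boxes

$$\Pi_k=z_k+[0,\beta]^{d+1},\qquad\Pi'_m=z'_m+[0,\beta]^d\times[0,\theta_m\beta].$$

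Translate them into a moderate cylinder $\hat Q$, at distance at least $1/\beta$ from its lateral surface. Let $\tilde w=\beta^{-d-1}e^{tA}w_k$ on $\Pi_k$, and $\tilde w=0$ elsewhere.

For measurable $|u|\le1$, let $\xi$ solve $(P-A)\xi=u\tilde w$ in $\hat Q$ with zero data, and let $\sigma_k$ be the mean of $u$ on $\Pi_k$. Every $\sigma$ in the cube arises in this way. On $\Pi'_m$ we have

$$e^{-tA}\xi=\sum_k\sigma_kw_k\Gamma(z'_m-z_k)+O^*(\beta).\tag{15}$$

Indeed, the derivatives of $\Gamma$ are moderate at the relevant arguments. The effect of the lateral boundary is bounded by the maximum principle and the estimate $\Gamma(t,\tau)\le C|\tau|^{-d}$. Moreover, the $C^{1/2}$ norm of $\xi$ is moderate, uniformly in $u$.

*Step 2: quadratic expansion.* Choose a large $\Lambda$ and a small $\delta$. On $\Pi'_m$, let $(y,p,\alpha)(z)$ be the triple in (13) that produces the form used in $B_m$. Elsewhere let it be $(0,0,\Lambda)$. Put $q_0=-D_yH^\alpha(y,p)$. Taylor's formula, (4), (15) and averaging over the fast rotation give

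$$\begin{aligned}&\int_{\hat Q}\big[H^\alpha(y+\delta\xi,p)+\delta\langle q_0,\xi\rangle\big]dz\\&\quad=\text{const}+\frac{\delta^2}2\Big(\beta^{d+1}\big(\Phi(\sigma)+O^*(\beta)\big)+O^*(\Omega^{-1})+O^*(\Lambda^{-1})+O^*(\delta)\Big).\end{aligned}\tag{16}$$

Here and below, "const" is computable and independent of $u$.

*Step 3: removing the mollifier.* Take a uniform grid of small cell diameter $h$, compatible with the boxes. Divide each cell into a moderate number of equal subcells. Give a function $X$ rational values on them so that its distribution on the cell is within $h$, in the Kantorovich distance, of the law of $y+\alpha Y$, where $Y$ has density $\omega$. Since $H$ is Lipschitz in the state,

$$\int_{\hat Q}H(X+\delta\xi,p)\,dz=\int_{\hat Q}H^\alpha(y+\delta\xi,p)\,dz+O^*(h^{1/2}).\tag{17}$$

On the left, multiply $X$ and $p$ by a piecewise polynomial $C^3$ cutoff that vanishes near the faces of the subcells and equals one outside a set of measure $h$. This adds an error $O^*(h)$. From now on $X$ and $p$ denote these compactly supported functions. Their $C^3$ norms are moderate, and $p=0$ on the support of $\tilde w$.

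*Step 4: the instance.* Choose a small $\rho$. On $\hat Q$, consider the cost (1) with the constraints

$$(P-A)x=\rho^2v+b+uw,\qquad(v,c)\in F(x),\qquad|u|\le1$$

and zero initial and boundary data, where

$$b=(P-A)X,\qquad w=\delta\tilde w,\qquad q=\rho^{-2}(P-A)^*p+q_0.$$

The change of variables $(t,\tau)\mapsto(\rho^2t,\rho\tau)$ puts this problem in the form (1)–(3). It multiplies the cost by $\rho^{d+2}$ and $A,b,w$ by $\rho^{-2}$.

Every admissible state satisfies $\|x-X-\delta\xi\|_\infty=O^*(\rho^2)$, because $|v|\le C(1+|x|)$. Integration by parts shows that the cost on $\hat Q$ is

$$\text{const}+\int_{\hat Q}\big(c+\langle p,v\rangle+\langle q_0,x\rangle\big)dz.$$

For fixed $u$, its infimum is therefore

$$\text{const}+\int_{\hat Q}\big[H(X+\delta\xi,p)+\delta\langle q_0,\xi\rangle\big]dz+O^*(\rho^2).\tag{18}$$

The lower bound follows from the definition of $H$. For the upper bound, take a measurable minimizer of $c+\langle p,v\rangle$ in $F(X+\delta\xi)$. The resulting process has defect $O^*(\rho^2)$, and Lemma 2.1 corrects it.

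Finally, approximate $b,w,q$ uniformly by rational step functions on a moderate refinement of the grid, and use the observation after Lemma 2.1. Minimizing over $u$ in (16)–(18) completes the proof. □

**Lemma 4.2** *If neither* (a) *nor* (b) *holds, there are $J$, attainable forms $B,B'$ and rational vectors $e_0,e_1,e_2$ such that the following numbers are all negative:*

$$B[e_0],\quad B[e_2],\quad B(e_0,e_1),\quad B'(e_1,e_2),\quad B(e_2,-e_0),\tag{19}$$

$$B(e_0+e_1,e_1)+B'(e_1,e_1+e_2).\tag{20}$$

*Proof* Since $H^\alpha\to H$ as $\alpha\to0$ and (a) fails, some Hessian $D_y^2H^\alpha(y,p)$ with rational parameters has a negative direction.

If $n=1$, another such Hessian is positive, because (b) fails. Take $J=0$, $B<0<B'$, $e_0=e_1=1$ and $e_2=-1$.

Let $n\ge2$. If the Hessian has rank at least two, take $J=0$. Otherwise it equals $-\langle\ell,\cdot\rangle^2$ with $\ell\ne0$, and we choose $J$ with $J\ell\ne0$. The form (13) is then nonpositive, and its kernel is orthogonal to the independent vectors $\ell$ and $J\ell$. In both cases we have an attainable form $B$ of rank at least two and a vector $e_0$ with $B[e_0]<0$.

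Put $B'=B$. Choose $e_2$ near $-e_0$ so that the functionals $B(e_0,\cdot)$ and $B(e_2,\cdot)$ are independent. Then choose $e_1$ on which both are negative.

This proves (19) for all $n$. Multiplying $e_1$ by a small positive number gives (20). The inequalities are strict, so the vectors may be taken rational. □

We now construct a group of sources that behaves as one binary variable. A real number in the spatial argument will denote a point on the first coordinate axis. Put

$$w_{3l+r}=(-1)^l\binom3le_r\qquad(0\le l\le3,\ 0\le r\le2),$$

and $w_k=0$ for other $k$. For constants $K,R>0$, define a sequence of forms $B_m$, $m\in\mathbb Z$, of period six by

$$B_0=B_4=\frac{KB}{\Gamma(1,0)^2},\qquad B_2=0,\qquad B_1=B_5=\frac B{\Gamma(1,R/2)^2},\qquad B_3=\frac{B'}{\Gamma(1,R/2)^2}.$$

Set

$$\varphi(\sigma)=\sum_{m\in\mathbb Z}B_m\Big[\sum_{k=0}^{11}\sigma_kw_k\Gamma\big(1,(\tfrac m2-k)R\big)\Big],\qquad\kappa=-\sum_{m\in\mathbb Z}\Gamma(1,\tfrac m2R)\,B_m[e_0].$$

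We write $\mathbf 1=(1,\dots,1)$.

**Lemma 4.3** *There are integers $K,R$ and a constant $c_0>0$ such that $\kappa>0$ and*

$$\varphi(\sigma)\ge\varphi(\mathbf1)+c_0\operatorname{dist}(\sigma,\{\pm\mathbf1\})\qquad\text{on }[-1,1]^{12}.\tag{21}$$

*With $c_0/2$ in place of $c_0$, this inequality holds for every quadratic form sufficiently close to $\varphi$.*

*Proof* A small quadratic perturbation is even and has a small Lipschitz constant on the cube. Hence (21) is stable in the stated sense, and it suffices to prove it for the limit of $\varphi$ as $R\to\infty$. This limit is

$$\varphi_\infty(\sigma)=K\sum_{k\not\equiv1\ (3)}\sigma_k^2B[w_k]+\sum_kB^{(k)}[\sigma_kw_k+\sigma_{k+1}w_{k+1}],$$

where $B^{(k)}=B'$ for $k\equiv1\pmod3$, and $B^{(k)}=B$ otherwise.

Its matrix $(a_{kl})$ is tridiagonal, and $a_{k,k+1}<0$ for $0\le k\le10$ by (19). The row sums $a_k$ are negative for $k\equiv1\pmod 3$ by (20). The other row sums are negative if $K$ is large. Therefore

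$$\varphi_\infty(\sigma)-\varphi_\infty(\mathbf1)=\sum_k|a_k|(1-\sigma_k^2)+\sum_k|a_{k,k+1}|(\sigma_k-\sigma_{k+1})^2.$$

On the cube, the right side vanishes only at $\pm\mathbf1$ and grows at least linearly near these points. This gives (21).

As $R\to\infty$, the terms $m=\pm1$ in $\kappa$ tend to $+\infty$, and the sum of the other terms stays bounded. Hence $\kappa>0$ for large $R$. □

Fix these constants. Consider points $z_i=(t_i,\tau_i)$, $1\le i\le M$, with strictly increasing integer times, and numbers $|\mu_i|\le1$. Put $\partial=\partial/\partial\tau^1$, the derivative along the first axis, and

$$D_i=\partial^2+\mu_i,\qquad\Psi(s)=-\sum_{j<i}s_is_j(D_iD_j\Gamma)(z_i-z_j),\qquad s\in\{\pm1\}^M.\tag{22}$$

**Lemma 4.4** *Let $M$, the points $z_i$ and $1/\eta$ be moderate, with $\eta\le1/(CM^3)$ for a sufficiently large $C$. There are an impulse problem and a computable number $c_\eta$ such that*

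$$\min\Phi=c_\eta+2\kappa\min\Psi+O(M^3\eta^{1/2}).$$

*Proof* For each $i$, place sources at $z_i+(0,\eta kR)$, $0\le k\le11$, with vectors

$$w_{ik}=\eta^{-5/2}w_k+\frac{\delta_{k0}-2\delta_{k3}+\delta_{k6}}{(3R\eta)^2}\,e_0+\mu_i\delta_{k0}e_0.\tag{23}$$

Here $\delta_{kl}$ is the Kronecker symbol. Place observation points at $z'_{im}=z_i+(\eta^2,\eta mR/2)$, $|m|\le\eta^{-1/2}$, with forms $\eta^dB_m$.

Let $\sigma^i\in[-1,1]^{12}$ be the variables of group $i$, let $\xi_i$ be the heat field it produces, and put $\zeta_i=\sum_{j<i}\xi_j$. Later groups do not affect $z'_{im}$. Since $\Gamma(\eta^2t,\eta\tau)=\eta^{-d}\Gamma(t,\tau)$, we have

$$\Phi=\eta^{-d-5}\sum_i\varphi_i(\sigma^i)+\Phi_1,\qquad\Phi_1=\sum_{i,m}\eta^d\big(2B_m(\xi_i,\zeta_i)+B_m[\zeta_i]\big)(z'_{im}).$$

The coefficients of $\varphi_i-\varphi$ are $O(\eta^{1/2})$.

On the cube,

$$\sum_m\eta^d|\xi_i(z'_{im})|\le C\eta^{-5/2},\qquad|\zeta_i(z'_{im})|\le CM\eta^{-5/2},\qquad\sum_m\eta^d\le C\eta^{1/2}.$$

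Thus the quadratic form $\Phi_1$ has Lipschitz constant at most $CM^3\eta^{-5}$ in the maximum norm. By Lemma 4.3 and the bound on $\eta$, moving each $\sigma^i$ to the nearer of $\pm\mathbf1$ does not increase $\Phi$. We may therefore assume $\sigma^i=s_i\mathbf1$ with $s_i=\pm1$. The first part of $\Phi$ is then the constant $c_\eta=\eta^{-d-5}\sum_i\varphi_i(\mathbf1)$.

The first term of (23) forms third differences of step $3R\eta$, and the second term forms a second difference quotient. Consequently, for $t\ge t_j+1$,

$$\xi_j(z)=s_j(D_j\Gamma)(z-z_j)\,e_0+O(\eta^{1/2}).\tag{24}$$

This holds uniformly, together with the spatial derivatives up to order three. In particular, $\zeta_i$ and these derivatives are $O(M)$ at time $t_i+\eta^2$. The terms $B_m[\zeta_i]$ therefore contribute $O(M^3\eta^{1/2})$ to $\Phi_1$.

The mixed term of group $i$ is

$$2s_i\sum_k\sum_m\Gamma\big(1,(\tfrac m2-k)R\big)\,B_m\big(w_{ik},\zeta_i(z'_{im})\big).$$

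Extend the sum to all $m\in\mathbb Z$, with an exponentially small error. Because $B_{m+6}=B_m$, shifting $k$ by three in the kernel is equivalent to translating $\zeta_i$ by $3R\eta$. Hence the differences in (23) now act on $\zeta_i$.

The third differences contribute $O(M\eta^{1/2})$. The other two terms contribute

$$2s_i\sum_m\Gamma(1,\tfrac m2R)\,B_m\big(e_0,(D_i\zeta_i)(z'_{im})\big)+O(M\eta).$$

By (24) and the definition of $\kappa$, this equals

$$-2\kappa\sum_{j<i}s_is_j(D_iD_j\Gamma)(z_i-z_j)+O(M\eta^{1/2}).$$

Summation over $i$ proves the lemma. □

**Theorem 4.1** *If neither* (a) *nor* (b) *holds, then $\operatorname{OPT}(F)$ is NP-hard.*

*Proof* Take a graph with vertices $1,\dots,\nu$, where $\nu$ is large, and with $E\le\nu^2$ edges. Put

$$T_0=\nu^{2d+14},\qquad K_0=\nu^{d+8},\qquad\gamma=\Gamma(\nu T_0,0).$$

Represent the vertex $r$ by the row of points

$$(rT_0+k,\ 6k),\qquad1\le k\le\nu^2K_0.$$

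Their times are distinct integers, since $\nu^2K_0\le T_0/2$.

If the $l$-th edge joins $r<r'$, mark the two points with $k=lK_0$ in these rows. Give the earlier point $\mu=1$ and the later point $\mu=-((r'-r)/\nu)^{d/2}$. Put $\mu=0$ at all unmarked points.

Two points of one row differ by $(l,6l)$ with $l\ge1$. At this argument,

$$\partial^2\Gamma=\Big(9-\frac1{2l}\Big)\Gamma,\qquad\partial^4\Gamma=\Big(81-\frac{27}l+\frac3{4l^2}\Big)\Gamma.$$

Hence $D_iD_j\Gamma\ge35\,\Gamma>0$. The part of $\Psi$ arising within rows therefore takes its minimum $\Psi_0$ exactly when $s$ is constant on every row. Otherwise it exceeds $\Psi_0$ by at least $70\,\Gamma(1,6)$.

For points in different rows, the time difference lies in $[T_0/2,\nu T_0]$, so $|\partial^m\Gamma|\le CT_0^{-(d+m)/2}$ for $m\le4$. Expanding $D_iD_j$ gives four kinds of terms.

* The terms containing $\partial^4\Gamma$ total at most $C(\nu^3K_0)^2T_0^{-d/2-2}=o(\gamma)$.
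* The terms containing $\mu\,\partial^2\Gamma$ total at most $C\nu^5K_0T_0^{-d/2-1}=o(\gamma)$.
* The terms $\mu_i\mu_j\Gamma$ belonging to different edges have spatial separation at least $6K_0$. They total at most $C\nu^4T_0^{-d/2}e^{-9\nu}=o(\gamma)$.
* The term $\mu_i\mu_j\Gamma$ belonging to one edge contributes exactly $\gamma s_is_j$ to $\Psi$.

Since $\nu^2\gamma\to0$, every minimizer is constant on rows. It follows that

$$\min\Psi=\Psi_0+\gamma\,(E-2\operatorname{maxcut})+o(\gamma),\tag{25}$$

where $\operatorname{maxcut}$ is the largest number of edges in a cut.

Both $M$ and $1/\gamma$ are moderate. Choose $\eta$ so that $M^3\eta^{1/2}=o(\gamma)$, and apply Lemmas 4.4 and 4.1 with accuracy $o(\gamma)$. One call to $\operatorname{OPT}(F)$ then determines the integer $\operatorname{maxcut}$. □

Theorems 3.1 and 4.1 prove Theorem 2.1.

*Remark 4.1* The matrix $A$ is used only when $n\ge2$ and the Hessian chosen in Lemma 4.2 has rank one. We do not claim a classification of systems under the additional restriction $A=0$, or a classification on one fixed cylinder.

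We return to sufficient conditions. A *complete system of certificates* for $F$ is a polynomial-time test that receives $N$ in unary, an instance of size at most $N$, a rational number $m$, and a string of polynomial length. It must have two properties:

* it accepts only if $\operatorname{Val}\ge m$;
* it accepts some string whenever $\operatorname{Val}\ge m+1/N$.

A dual problem without gap gives such a system whenever it has nearly optimal solutions that can be written down and checked in polynomial time.

**Theorem 4.2** *In cases* (a) *and* (b) *a complete system of certificates exists. If one exists for any other $F$ satisfying the assumptions of Sect. 2, then* NP = coNP.

*Proof* In cases (a) and (b), the test can compute $\operatorname{Val}$ within $1/(3N)$ by Theorem 3.1.

In any other case, let a graph and an integer $k$ be given. By (25) and Lemmas 4.1 and 4.4, we can construct an instance, a moderate $N$ and a rational $m$ such that

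$$\operatorname{maxcut}<k\ \Rightarrow\ \operatorname{Val}\ge m+1/N,\qquad\operatorname{maxcut}\ge k\ \Rightarrow\ \operatorname{Val}<m.$$

Certificates would place the coNP-complete problem "$\operatorname{maxcut}<k$" in NP. □

We finish with examples of the form $F=a\times\{g\}$. All functions are Lipschitz and computable as in Sect. 2, and we assume P ≠ NP.

Consider the scalar bilinear heat equation

$$x_t-\Delta x=u_1x+b+uw,\qquad|u_1|\le1,\quad|u|\le1.$$

Here $a(y)=[-|y|,|y|]$ and $H(y,p)=g(y)-|p||y|$. For large $|p|$ this Hamiltonian is not convex. It is concave for all $p$ exactly when $g$ is concave. Thus the problem is solvable in polynomial time if and only if $g$ is concave. In particular, $g(y)=-|y|$ is tractable and $g(y)=|y|$ is NP-hard.

For the linear mapping $a(y)=A_0y+U$ of the example in [1], with $U$ compact and convex, the tractable integrands are exactly the convex ones when $n\ge2$. When $n=1$, they are exactly the convex and the concave ones. For a semilinear equation $a(y)=\{f(y)\}$ with $f$ not affine, the problem is NP-hard for every $g$.
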